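\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\renewcommand{\P}{\mathbb P}
\newcommand{\ind}{\mathbf 1}

\begin{document}

\begin{center}
{\large\bf Large Deviations of Goodness-of-fit Tests Based on\\[2pt]
Puri--Rubin Characterization: a Short Proof}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}\small
We give a short proof of the two large deviation theorems of Nikitin and Volkova
for their integral and supremum type tests of the power function distribution,
including the analyticity of both rate functions. The extremal density is the
fixed point of a contraction, and Pinsker's inequality shows that it is a global
extremum. The only large deviation result used is the classical theorem of Sanov.
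\end{quote}

\section{Introduction}

The Bahadur efficiency of a test depends on the large deviations of its statistic
under the null hypothesis, and these are usually the hard part of the calculation.
Our null hypothesis $H_0$ says that the i.i.d.\ observations $X_1,\dots,X_n$ have
one of the {\it power function} densities
$$
w_\lambda(x)=\lambda x^{\lambda-1},\qquad 0<x<1,\quad \lambda>0 .
$$
By a theorem of Puri and Rubin \cite{PR}, these densities are characterized by the
property that $\min(X_1/X_2,X_2/X_1)$ is distributed as $X_1$. For $0\le t\le1$ put
$$
F_n(t)=\frac1n\sum_{i}\ind\{X_i<t\},\qquad
H_n(t)=\binom n2^{-1}\sum_{i<j}
\ind\Big\{\min\Big(\frac{X_i}{X_j},\frac{X_j}{X_i}\Big)<t\Big\}.
$$
Nikitin and Volkova \cite{NV} proposed the test statistics
$$
I_n^{PR}=\int_0^1(H_n-F_n)\,dF_n,\qquad
D_n^{PR}=\sup_{0\le t\le 1}|H_n(t)-F_n(t)|.
$$
All their efficiency results rest on Theorems 2.1 and 3.1 of \cite{NV}, which we
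prove below under the same numbers.

In \cite{NV} these theorems are deduced from general results of Nikitin and
Ponikarov \cite{NP} and of Nikitin \cite{N}. The method, as set out in
\cite[Sections 3--5]{N}, starts from a Sanov theorem for $U$-empirical measures.
The Euler--Lagrange equation of the resulting constrained problem is expanded in
operator series, and the theorem on implicit analytic operators is applied twice,
for the density and for the Lagrange multiplier. The supremum requires in addition
majorant series, a discretization in $t$ and a Bernstein type inequality for
$U$-statistics, and its rate function is shown there to be continuous.

We drop the constraint and maximize $sT-K$, where $T$ is the functional behind the
statistic, $K$ is the Kullback--Leibler information and $s$ is small. One contraction
produces a candidate that is analytic in $s$, and one identity, (\ref{key}) below,
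proves that it is the maximizer. The supremum over $t$ commutes with this
maximization, so it needs no new probability estimates. A power transformation
gives the analyticity asserted in \cite[Theorem 3.1]{NV}.

The separate devices are not new. Our fixed point equation is the Euler--Lagrange
equation of \cite{NP,N}. Contraction, and domination of a weak interaction by the
entropy, are familiar arguments for mean field models at high temperature; for the
first see, e.g., \cite[Section 7.2]{CRS}. The decomposition of the information is
that of Csisz\'ar \cite{Cs}. Lemma \ref{transfer} is of a standard kind: compare
\cite{GOR} for its first part and \cite[Lemma 1.4]{BDM} for the second.

Neither statistic changes when all $X_i$ are raised to the same positive power, so
from now on the sample is uniform. Let $\mu_n$ be its empirical measure, and let
$\mathcal M$ be the space of laws on $(0,1)$ with the weak topology. We identify an
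absolutely continuous law with its density. Write $K(q|p)=\int q\ln(q/p)$ and
$K(q)=K(q|1)$; both are $+\infty$ for laws without a density. We use two classical
facts.

\smallskip
{\it Sanov's theorem} \cite[Section 6.2]{DZ}. The sets $\{K\le c\}$, $c<\infty$, are
compact, and for every Borel set $E\subset\mathcal M$ the lower and upper limits of
$n^{-1}\ln\P(\mu_n\in E)$ lie between $-\inf_{E^\circ}K$ and $-\inf_{\overline E}K$.

\smallskip
{\it Pinsker's inequality} \cite[Lemma 2.5]{Ts}. For probability densities,
$K(q|p)\ge\frac12\|q-p\|_1^2$.

\section{Statistic $I_n^{PR}$}

For $x,y,z\in(0,1)$ the inequality $\min(x/y,y/x)<z$ means that $x<yz$ or $y<xz$.
At most one of the three inequalities $x<yz$, $y<xz$, $z<xy$ can hold, since each
makes its left side the strictly smallest variable. Symmetrization of
$\ind\{\min(x/y,y/x)<z\}-\frac12$ therefore gives the kernel
$$
\Psi(x,y,z)=\tfrac23\big(\ind\{x<yz\}+\ind\{y<xz\}+\ind\{z<xy\}\big)-\tfrac12
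\ \in\ \{-\tfrac12,\tfrac16\}.
$$
Put $I(Q)=\int\Psi\,dQ^{\otimes3}$. As $\Psi$ is continuous almost everywhere, $I$ is
continuous at every absolutely continuous law. Further,
$I(\mu_n)=(1-\frac1n)\int H_n\,dF_n-\frac12$ and $\int F_n\,dF_n=\frac12-\frac1{2n}$
a.s., so $|I_n^{PR}-I(\mu_n)|\le 2/n$ a.s.

For independent uniform $Y,Z$ we have $\P(x<YZ)=1-x+x\ln x$ and $\P(Y<xZ)=x/2$.
Hence the projection $\psi(x)=E\Psi(x,Y,Z)$ satisfies
\begin{equation}\label{psi}
\psi(x)=\frac16+\frac23x\ln x,\qquad \int\psi=0,\qquad
\Delta^2:=\int\psi^2=\frac1{36}-\frac1{18}+\frac8{243}=\frac5{972}.
\end{equation}

\begin{theorem}\label{thI}
Under $H_0$, for every $a>0$ there exists the limit
$$
\lim_{n\to\infty}n^{-1}\ln\P(I_n^{PR}>a)=-f(a)\in[-\infty,0].
$$
For small $a>0$ the function $f$ is the sum of a convergent power series, and
$$
f(a)=\frac{a^2}{18\Delta^2}+O(a^3)=\frac{54}5\,a^2+O(a^3),\qquad a\to0 .
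$$
\end{theorem}

We prove two lemmas, which serve for both statistics. Let $\Phi$ be a real symmetric
Borel kernel on $(0,1)^m$, $m\ge2$, with $|\Phi|\le1$. For $p\in L^1(0,1)$ put
$$
T(p)=\int\Phi\,p^{\otimes m},\qquad
\varphi_p(x)=m\int\Phi(x,\cdot)\,p^{\otimes(m-1)},
$$
so that $\int\varphi_p\,p=mT(p)$. For probability densities $p,q$, the second
derivative of $\tau\mapsto T(p+\tau(q-p))$ on $[0,1]$ is at most
$m(m-1)\|q-p\|_1^2$ in absolute value. Thus
\begin{equation}\label{taylor}
T(q)=T(p)+\int\varphi_p\,(q-p)+R,\qquad |R|\le\binom m2\|q-p\|_1^2 .
\end{equation}
The parameter $\lambda$ in the first lemma is needed only in Section 3.

\begin{lem}\label{main}
Let $T(1)=0$ and $v=\int\varphi_1^2$. There is $\varepsilon>0$ such that for
$|s|<\varepsilon$ and $|\lambda-1|<1/5$ the supremum over probability densities
$$
\Lambda(s,\lambda)=\sup_q\,\{sT(q)-K(q|w_\lambda)\}
$$
is attained and is analytic in $(s,\lambda)$. Moreover,
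$\Lambda(s,1)=vs^2/2+O(|s|^3)$. Both $\varepsilon$ and the implied constant depend
only on $m$.
\end{lem}

\begin{proof}
All implied constants below depend only on $m$. First let $s$ and $\lambda$ be
complex. The function $\lambda\mapsto w_\lambda\in L^1$ is holomorphic,
$\int w_\lambda=1$, and $\|w_\lambda\|_1=|\lambda|/\operatorname{Re}\lambda\le3/2$.
On the ball $B=\{\|p\|_1\le2\}$ of complex $L^1$ consider the map
\begin{equation}\label{map}
A(p)=\frac{w_\lambda e^{s\varphi_p}}{N(p)},\qquad
N(p)=\int w_\lambda e^{s\varphi_p}.
\end{equation}
The polynomial map $p\mapsto\varphi_p\in L^\infty$ is bounded and Lipschitz on $B$.
So the numerator and the denominator differ by $O(|s|)$ from $w_\lambda$ and $1$
respectively, and both have Lipschitz constant $O(|s|)$. Hence for small
$\varepsilon$ the map $A$ sends $B$ into itself with Lipschitz constant at most
$1/2$. The iterates $A^j(w_\lambda)$ are holomorphic in $(s,\lambda)$ and converge
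uniformly, so the fixed point $p=A(p)$ is holomorphic too.

Now let $s$ and $\lambda$ be real. Then $p$ is a probability density, and
$\ln(p/w_\lambda)=s\varphi_p-\ln N(p)$ is bounded. For any probability density $q$
it follows that $K(q|w_\lambda)=K(q|p)+s\int\varphi_p\,q-\ln N(p)$. Together with
(\ref{taylor}) this gives
\begin{equation}\label{key}
sT(q)-K(q|w_\lambda)=\ln N(p)-(m-1)sT(p)-\big[K(q|p)-sR\big].
\end{equation}
Take $\varepsilon\le1/(m(m-1))$. The square bracket is then nonnegative by Pinsker's
inequality, and it vanishes for $q=p$. So $p$ is a maximizer, and
$\Lambda=\ln N(p)-(m-1)sT(p)$ is analytic.

Finally let $\lambda=1$. From $p=A(p)$ we get $p=1+O(|s|)$, hence
$\varphi_p=\varphi_1+O(|s|)$, and then, as $\int\varphi_1=0$,
\begin{equation}\label{first}
p=1+s\varphi_1+O(s^2),
\end{equation}
all in $L^\infty$. Thus $T(p)=vs+O(s^2)$ by (\ref{taylor}), while
$K(p)=\int(p\ln p-p+1)=vs^2/2+O(|s|^3)$. This gives the expansion of
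$\Lambda(s,1)=sT(p)-K(p)$.
\end{proof}

\begin{lem}\label{transfer}
Let $S$ be a bounded Borel function on $\mathcal M$, continuous at every absolutely
continuous law. Let the statistics $S_n$ satisfy $|S_n-S(\mu_n)|\le C/n$ a.s.\ for a
constant $C$. Put $r(a)=\inf\{K(Q):S(Q)\ge a\}$, with $\inf\emptyset=\infty$.

{\rm(i)} If $r(a+)=r(a)$, then $n^{-1}\ln\P(S_n>a)\to-r(a)$.

{\rm(ii)} Suppose that for small $s>0$ the supremum of $sS-K$ is attained and is the
sum of a convergent power series $\Lambda(s)=vs^2/2+O(s^3)$ with $v>0$. Then for small
$a>0$ the function $r$ is the sum of a convergent power series,
$r(a)=a^2/(2v)+O(a^3)$. In particular, {\rm(i)} applies to these $a$.
\end{lem}

\begin{proof}
(i) Fix $\eta>0$. For large $n$ the event $\{S_n>a\}$ lies between
$\{S(\mu_n)>a+\eta\}$ and $\{S(\mu_n)\ge a-\eta\}$. Since $S$ is continuous wherever
$K$ is finite, Sanov's theorem places the lower and upper limits between
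$-r(a+2\eta)$ and $-r(a-\eta)$. It remains to see that $r(a-)=r(a)$. If
$r(a-)<c<\infty$, the sets $\{K\le c,\ S\ge a-\eta\}$, $\eta>0$, are nonempty, compact
and nested. They have a common point, so $r(a)\le c$.

(ii) Let $Q_s$ be a maximizer. The function $u\mapsto\Lambda(u)-uS(Q_s)+K(Q_s)$ is
nonnegative near $s$ and vanishes at $s$, so $S(Q_s)=\Lambda'(s)$. If
$S(Q)\ge\Lambda'(s)$, then $K(Q)\ge s\Lambda'(s)-\Lambda(s)$, with equality for
$Q=Q_s$. Therefore
$$
r(\Lambda'(s))=s\Lambda'(s)-\Lambda(s).
$$
As $\Lambda''(0)=v>0$, the equation $a=\Lambda'(s)$ has an analytic solution
$s=a/v+O(a^2)$ near zero. Substituting it gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thI}]
Let $f(a)=\inf\{K(Q):I(Q)\ge a\}$. By (\ref{psi}), Lemma \ref{main} applies to $\Psi$
with $\varphi_1=3\psi$ and $v=9\Delta^2$. Lemma \ref{transfer} now proves all the
assertions for small $a$.

To cover every $a>0$ we check that $f(a+)=f(a)$. This is clear if $f(a)=\infty$.
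Otherwise take any $q$ with $K(q)<\infty$ and $I(q)\ge a$. Since $\Psi=-\frac12$ near
each diagonal point of $(0,1)^3$, we have $I(q)<\frac16$. On the other hand,
$\Psi(x,y,z)\to\frac16$ as $x\to0$, so $\varphi_q(x)\to\frac12>3I(q)$. Hence
$\int\varphi_q\,(u-q)>0$ if $u$ is the uniform density on a short enough interval
$(0,\eta)$. By (\ref{taylor}), $I((1-\tau)q+\tau u)>a$ for small $\tau>0$, and the
convexity of $K$ gives $f(a+)\le(1-\tau)K(q)+\tau\ln(1/\eta)$. Let $\tau\to0$ and take
the infimum over $q$.
\end{proof}

\section{Statistic $D_n^{PR}$}

For $0\le t\le1$ put
$$
\Xi_t(x,y)=\ind\{\min(x/y,y/x)<t\}-\tfrac12\ind\{x<t\}-\tfrac12\ind\{y<t\},
$$
and let $T_t(Q)=\int\Xi_t\,dQ^{\otimes2}$ and $D(Q)=\sup_t|T_t(Q)|$. As a function of
$t$, $T_t(Q)$ is the difference of two distribution functions, both continuous if $Q$
has a density. Weak convergence to a continuous distribution function is uniform, so
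$D$ is continuous at such $Q$. It is Borel because rational $t$ suffice. Also
$T_t(\mu_n)=(1-\frac1n)H_n(t)-F_n(t)$, whence $|D_n^{PR}-D(\mu_n)|\le1/n$.

For $t>0$ and uniform $Y$ we have $\P(\min(x/Y,Y/x)<t)=xt+(1-x/t)_+$. So the
projection $\xi_t(x)=E\,\Xi_t(x,Y)$ satisfies
$$
\xi_t(x)=\ind\{x<t\}\Big(\frac12-\frac xt\Big)+t\Big(x-\frac12\Big),\quad
\int\xi_t=0,\quad \delta^2(t):=\int\xi_t^2=\frac{t+t^2-2t^3}{12},
$$
while $\Xi_0=0$. The function $\delta^2(t)$ attains its maximum on $[0,1]$ only at
$t_0=(1+\sqrt7)/6$. There it equals $(10+7\sqrt7)/648$ and has second derivative
$-\sqrt7/6<0$.

\begin{theorem}\label{thD}
Under $H_0$, for all sufficiently small $a>0$,
$$
\lim_{n\to\infty}n^{-1}\ln\P(D_n^{PR}>a)=-k(a),
$$
where $k$ is the sum of a convergent power series, and
$$
k(a)=\frac{a^2}{8\delta^2(t_0)}+O(a^3),\qquad
\frac1{8\delta^2(t_0)}=\frac{7\sqrt7-10}{3}\approx2.84 .
$$
\end{theorem}

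\begin{proof}
Let $\Lambda_t(s)=\max_q\{sT_t(q)-K(q)\}$. By Lemma \ref{main} with $v=4\delta^2(t)$,
\begin{equation}\label{unif}
G(s,t):=\frac{\Lambda_t(s)}{2s^2}=\delta^2(t)+O(|s|)
\quad\text{uniformly in } t\in[0,1].
\end{equation}

{\bf Analyticity in $t$.} The bijection $x\mapsto x^\lambda$ carries the law
$w_\lambda$ to the uniform law and preserves the Kullback--Leibler information. Since
$\Xi_{t_0^\lambda}(x^\lambda,y^\lambda)=\Xi_{t_0}(x,y)$, we obtain
$$
\Lambda_{t_0^\lambda}(s)=\max_q\{sT_{t_0}(q)-K(q|w_\lambda)\}.
$$
The kernel on the right is fixed, so Lemma \ref{main} shows that $\Lambda_t(s)$ is
analytic in $(s,t)$ near $(0,t_0)$. By (\ref{unif}) the same is true of $G$, with
$G(0,t)=\delta^2(t)$.

{\bf Maximum over $t$.} We have $\partial_tG(0,t_0)=0$ and $\partial_t^2G(0,t_0)<0$.
By the implicit function theorem, $\partial_tG(s,t(s))=0$ for an analytic function
$t(s)$ with $t(0)=t_0$. For small $|s|$ the function $G(s,\cdot)$ is concave on a fixed
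interval around $t_0$, and by (\ref{unif}) it is smaller than $G(s,t_0)$ outside that
interval. Thus $t(s)$ is its global maximum point, and
$$
M(s):=\max_t\Lambda_t(s)=2s^2G(s,t(s))=2\delta^2(t_0)s^2+O(|s|^3)
$$
is analytic near zero.

{\bf Choice of sign.} For small $s>0$, interchanging suprema gives
$$
\sup_Q\{sD(Q)-K(Q)\}=\max\{M(s),M(-s)\}.
$$
The supremum is attained, because all the maxima on the right are. The analytic
function $M(s)-M(-s)$ either vanishes identically or has constant sign for small
$s>0$. So for these $s$ the right side is the sum of a single power series, and
Lemma \ref{transfer} with $S=D$ and $v=4\delta^2(t_0)$ completes the proof.
\end{proof}

\section{Relation to local asymptotic optimality}

By (\ref{first}), the maximizers for the kernels $\Psi$ and $\Xi_{t_0}$ are
$1+3s\psi+O(s^2)$ and $1+2s\xi_{t_0}+O(s^2)$. To first order these are the densities
$1+\theta\psi$ and $1+\theta\xi_{t_0}$, for which the two tests were found in
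\cite[Section 4]{NV} to be locally optimal in the Bahadur sense. Thus the fixed point
of (\ref{map}) supplies both the rate functions and the alternatives that suit the
tests best.

\end{document}
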